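# Primal-Dual Splitting for Convex Objectives with a Nonconvex Smooth Term: The Optimal Rate Is $N^{-4/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Primal-dual splitting methods minimize $f+g\circ K+h$ at the rate $\mathcal O(1/N)$ when all three components are convex. We determine the optimal rate when $g$ is Lipschitz, the smooth term $h$ is only weakly convex, and the sum is still convex. That rate is $N^{-4/5}$. Every algorithm, deterministic or randomized, needs $\Omega(\varepsilon^{-5/4})$ proximal evaluations in the worst case to reach accuracy $\varepsilon$, even when $K$ is the identity and $h$ is a concave quadratic. A randomized, fully split primal-dual algorithm matches this bound up to an absolute constant as $\varepsilon\to0$. Deterministic algorithms attain every exponent larger than $5/4$. In particular, no stepsize rule extends the $\mathcal O(1/N)$ guarantee of the golden ratio primal-dual algorithm to this class.

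## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb X}\ F(x):=f(x)+g(Kx)+h(x),\tag{1}$$

where $K:\mathbb X\to\mathbb Y$ is a linear map between finite-dimensional real Hilbert spaces. The functions $f$ and $g$ are convex with computable proximal operators, $g$ is $M$-Lipschitz, and $\nabla h$ is $L$-Lipschitz. We assume that $F$ is convex. We do not assume that $h$ is convex, only that $h+\frac\rho2\|\cdot\|^2$ is. We write $G=M\|K\|$, and $D$ bounds the initial distance to a solution.

A robust version of the LASSO gives an example. Let $g$ be a Huber loss, $f$ a multiple of the $\ell_1$ norm restricted to a box, and $h$ the concave term that turns this norm into the minimax concave penalty [30]. Then $F$ is convex if, throughout the box, the rows of $K$ with small residuals supply curvature at least $\rho$. These rows change from point to point, and neither $f$ nor $g$ is strongly convex.

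We discuss earlier work in two cases.

**Case 1 ($h$ convex).** The Chambolle–Pock and Condat–Vũ methods [3–5] and the golden ratio primal-dual algorithm [6] access each component separately. Soe, Tam and Vetrivel [1] gave two adaptive stepsize rules for the three-term golden ratio algorithm. For both they proved an $\mathcal O(1/N)$ rate in the function value residual and the constraint violation. Accelerated and fully adaptive variants, still with convex components, appear in [2]. For Lipschitz $g$, accuracy $\varepsilon$ can be reached with

$$\mathcal O\Big(\sqrt{LD^2/\varepsilon}+GD/\varepsilon\Big)\tag{2}$$

evaluations [7, 8], and the order $1/\varepsilon$ is optimal [9, 10].

**Case 2 ($h$ nonconvex).** Splitting methods can handle a weakly convex term when the strong convexity modulus of another term compensates for it [11, 12]. Without such compensation, the available results concern stationarity. Three-operator splitting reaches an approximate stationarity condition in $\mathcal O(\varepsilon^{-3})$ iterations [13]. A smoothed augmented Lagrangian method needs $\mathcal O(\varepsilon^{-2})$ iterations under a constant rank condition [14]. Optimal stationarity bounds for nonconvex-concave minimax problems are given in [15, 16]. These stationarity results do not use convexity of the sum.

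Convex sums of nonconvex terms have been studied when all the terms are smooth [17, 18]. There, nonconvexity changes the dependence on the number of terms but leaves the exponent of $\varepsilon$ unchanged.

For (1), one can run the inexact accelerated proximal point method [19, 20] with a primal-dual inner solver. This gives $\mathcal O(\varepsilon^{-3/2})$, which is the best bound we know how to extract from earlier work. We know of no earlier lower bound beyond the $\Omega(\varepsilon^{-1})$ of Case 1.

### 1.1 Motivations and Contributions

The last open question of [1] asks how to dispense with convexity of the component functions. The mildest way to do so is to keep the objective convex. Global minimization then remains tractable, and the error measure of [1] keeps its meaning. One might expect a good stepsize rule to preserve the rate $\mathcal O(1/N)$.

We show that no algorithm preserves it, and we find the exact loss. With

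$$\kappa:=\rho D^2/\varepsilon,$$

the term $GD/\varepsilon$ in (2) must be multiplied by $\kappa^{1/4}$. For large $N$, the optimal error after $N$ evaluations is therefore of order $(G^4\rho D^6)^{1/5}N^{-4/5}$.

- In Section 2, we state the assumptions and the oracle model.
- In Section 3, we give a randomized algorithm whose expected number of evaluations, for $\kappa\ge1$, is
$$\mathcal O\Big(\sqrt{LD^2/\varepsilon}+\frac{GD}{\varepsilon}\,\kappa^{1/4}\Big).\tag{3}$$
- In Section 4, we prove that every algorithm needs $\Omega(\frac{GD}\varepsilon\kappa^{1/4})$ evaluations for small $\varepsilon$. For $\mu$-strongly convex $F$, the corresponding loss is $(\rho/\mu)^{1/4}$.
- In Section 5, we remove the randomization at an arbitrarily small cost in the exponent.

## 2 Preliminaries and Assumptions

We write $\operatorname{prox}_{\lambda\varphi}(v)=\arg\min_x\{\varphi(x)+\frac1{2\lambda}\|x-v\|^2\}$ and $t_+=\max\{t,0\}$. The indicator function of a set $C$ is $\iota_C$.

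**Assumption 2.1.** The function $f$ is proper, convex and lower semicontinuous, $g$ is convex and $M$-Lipschitz, and $K\ne0$. The gradient of $h$ is $L$-Lipschitz, and $h+\frac\rho2\|\cdot\|^2$ is convex, where $0<\rho\le L$. The function $F$ is convex and has a minimizer $x^*$ with $\|x_0-x^*\|\le D$. We put $F^*=F(x^*)$.

**Assumption 2.2.** An algorithm knows $x_0$, $M$, $\|K\|$, $L$, $\rho$ and $D$, and otherwise accesses the problem through *calls*. A call evaluates one of $\operatorname{prox}_{\tau f}$, $\operatorname{prox}_{\tau g}$, $\nabla h$, $K$ or $K^*$. The point and the stepsize $\tau>0$ may depend in any measurable way on earlier answers and on a random seed.

This model includes adaptive stepsizes and linesearches. By the Moreau decomposition, evaluating $\operatorname{prox}_{\sigma g^*}$ takes one call. So does evaluating the proximal operator of $f+\frac\beta2\|\cdot-v\|^2$ for $\beta\geq0$.

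An output $x$ is an *$\varepsilon$-solution* if $\mathbb E F(x)-F^*\le\varepsilon$. The measure used in [1] is based on $\Phi(x,w)=f(x)+g(w)+h(x)$. We have

$$F(x)-F^*\le|\Phi(x,w)-F^*|+M\|Kx-w\|,\tag{4}$$

with equality when $w=Kx$. Our upper and lower bounds thus apply to that measure too.

The next two lemmas are standard.

**Lemma 2.1** ([31]). *We have $p=\operatorname{prox}_{\lambda F}(v)$ if and only if $(v-p)/\lambda\in\partial F(p)$. Both $\operatorname{prox}_{\lambda F}$ and $I-\operatorname{prox}_{\lambda F}$ are nonexpansive. In particular, $\|p-x^*\|$ and $\|v-p\|$ are at most $\|v-x^*\|$.*

**Lemma 2.2** ([7]). *Let $g_\sigma(w)=\max_y\{\langle y,w\rangle-g^*(y)-\frac1{2\sigma}\|y\|^2\}$. Then $g_\sigma$ is convex, and $\nabla g_\sigma(w)=\operatorname{prox}_{\sigma g^*}(\sigma w)$ is $\sigma$-Lipschitz. Since $\|y\|\le M$ on $\operatorname{dom}g^*$, we have*

$$g_\sigma\le g\le g_\sigma+\frac{M^2}{2\sigma},$$

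*and the right-hand side is nonincreasing in $\sigma$.*

Both of our outer algorithms use the following form of the accelerated proximal extragradient scheme [19, 21]. Given $\lambda>0$ and $u_0=x_0$, set

$$v_n=\frac{n-1}{n+1}x_{n-1}+\frac2{n+1}u_{n-1},\qquad u_n=u_{n-1}-\frac{n\lambda}8\hat s_n.\tag{5}$$

The algorithms differ in how they obtain $x_n$ and $\hat s_n$ from $v_n$. Put $W_n=n(n+1)/2$ and

$$\mathcal E_n=W_n\big(F(x_n)-F^*\big)+\frac4\lambda\|u_n-x^*\|^2,$$

where the first term is omitted for $n=0$.

**Lemma 2.3.** *Suppose that $s_n\in\mathbb X$ and $\delta\ge0$ satisfy*

$$F(x_n)\le F(x)+\langle s_n,v_n-x\rangle-\frac\lambda4\|s_n\|^2+\delta\qquad\forall x\in\mathbb X.\tag{6}$$

*Then*

$$\mathcal E_n\le\mathcal E_{n-1}+n\langle s_n-\hat s_n,u_{n-1}-x^*\rangle+W_n\Big(\delta+\frac\lambda8\|\hat s_n\|^2-\frac\lambda4\|s_n\|^2\Big).\tag{7}$$

*Proof.* Add (6) at $x=x_{n-1}$ with weight $W_{n-1}$ to (6) at $x=x^*$ with weight $n$. Since $W_nv_n=W_{n-1}x_{n-1}+nu_{n-1}$, the inner products sum to $n\langle s_n,u_{n-1}-x^*\rangle$. Now add the identity

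$$\frac4\lambda\|u_n-x^*\|^2=\frac4\lambda\|u_{n-1}-x^*\|^2-n\langle\hat s_n,u_{n-1}-x^*\rangle+\frac{n^2\lambda}{16}\|\hat s_n\|^2$$

and use $n^2\le2W_n$. ∎

## 3 A randomized primal-dual algorithm

Put $\lambda_0=1/(2\rho)$. For $v\in\mathbb X$, define

$$f_v=f+\tfrac\rho2\|\cdot-v\|^2,\qquad h_v=h+\tfrac\rho2\|\cdot-v\|^2,\qquad F_v=f_v+g\circ K+h_v.$$

All three components of $F_v$ are convex. Its minimizer is $P(v):=\operatorname{prox}_{\lambda_0F}(v)$, and

$$S(v):=\frac{v-P(v)}{\lambda_0}\in\partial F(P(v)).$$

Algorithm 1 approximates $P(v)$ and $S(v)$. Algorithm 2 uses these approximations in (5).

**Algorithm 1** (inner iteration with input $v$ and length $m$).

- **Initialization:** Set $x^0=z^0=v$. Perform Steps 1 and 2 for $k=1,\dots,m$.
- **Step 1:** With $a_k=k^3-(k-1)^3$ and $c_k=19mL+\rho(k-1)^3$, set
$$\alpha_k=\frac{a_k}{k^3},\qquad\tau_k=\frac{a_k}{c_k},\qquad\sigma_k=\frac{\rho k^2}{36\|K\|^2}.$$
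- **Step 2:** Compute
$$\begin{aligned}\hat z^k&=(1-\alpha_k)z^{k-1}+\alpha_kx^{k-1},\\ y^k&=\operatorname{prox}_{\sigma_kg^*}(\sigma_kK\hat z^k),\\ x^k&=\operatorname{prox}_{\tau_kf_v}\big(x^{k-1}-\tau_kK^*y^k-\tau_k\nabla h_v(\hat z^k)\big),\\ z^k&=(1-\alpha_k)z^{k-1}+\alpha_kx^k.\end{aligned}$$
- **Output:** $P_m(v)=z^m$ and $S_m(v)=(v-z^m)/\lambda_0$.

**Algorithm 2** (randomized outer iteration).

- **Initialization:** Choose integers $T\ge1$ and $m\ge12\sqrt{L/\rho}$. Set $\lambda=\lambda_0$ and $u_0=x_0$. Perform Steps 1–3 for $n=1,\dots,T$.
- **Step 1:** Compute $v_n$ by (5), and set $x_n=P_m(v_n)$.
- **Step 2:** Independently of the past, draw an integer $j\ge1$ with probability $2\cdot3^{-j}$. Set
$$\hat s_n=S_m(v_n)+\frac{3^j}2\big(S_{2^jm}(v_n)-S_{2^{j-1}m}(v_n)\big).$$
- **Step 3:** Update $u_n$ by (5).
- **Output:** $x_T$.

**Remark 3.1.** Algorithm 1 is an accelerated proximal gradient method [22] with decreasing smoothing [7, 23]. Each of its iterations makes five calls. Step 2 of Algorithm 2 is the debiasing device of Rhee and Glynn [24], which Asi et al. [25] applied to proximal points in stochastic convex optimization.

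**Remark 3.2.** The exponent can be read off from (7). Over $T\approx\sqrt\kappa$ steps, the scheme tolerates a systematic error in $\hat s_n$ of size $\varepsilon/D$, but a zero-mean error of size $\sqrt T\varepsilon/D$. An error of size $\zeta$ costs about $G/\zeta$ calls. Removing the bias therefore lowers the total from $TGD/\varepsilon$ to $\sqrt T\,GD/\varepsilon$.

### 3.1 Convergence analysis

**Lemma 3.1.** *Let $\omega(v)=\big(\frac{10L}\rho\|S(v)\|^2+216G^2\big)^{1/2}$. For every $m\ge1$,*

$$F_v(P_m(v))-F_v(P(v))\le\frac{\lambda_0\,\omega(v)^2}{2m^2},\qquad\|S_m(v)-S(v)\|\le\frac{\omega(v)}m.\tag{8}$$

*Proof.* Write $p=P(v)$, $H_k=h_v+g_{\sigma_k}\circ K$ and $\varphi_k=f_v+H_k\le F_v$. The function $H_k$ is convex, and its gradient has Lipschitz constant $L_k=2L+\sigma_k\|K\|^2$. Since $a_k\le3k^2$ and $k^3\le4(k-1)^3+4$,

$$\frac{L_ka_k^2}{k^3}\le18kL+\frac{\rho k^3}4\le c_k\qquad(1\le k\le m).$$

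This says that $L_k\alpha_k\le1/\tau_k$.

Let $l_k\le H_k$ be the linearization of $H_k$ at $\hat z^k$. We have $z^k-\hat z^k=\alpha_k(x^k-x^{k-1})$. The descent lemma and convexity therefore give

$$\varphi_k(z^k)\le(1-\alpha_k)\varphi_k(z^{k-1})+\alpha_k\Big[l_k(x^k)+f_v(x^k)+\frac{\|x^k-x^{k-1}\|^2}{2\tau_k}\Big].$$

For $k=1$ the first term is absent, because $\alpha_1=1$. The point $x^k$ minimizes the function in brackets, which is $(\rho+1/\tau_k)$-strongly convex. Hence the bracket is at most

$$F_v(p)+\frac1{2\tau_k}\|p-x^{k-1}\|^2-\frac12\Big(\rho+\frac1{\tau_k}\Big)\|p-x^k\|^2.$$

Put $r_k=\varphi_k(z^k)+M^2/(2\sigma_k)-F_v(p)$. Multiply by $k^3$, and use $c_k+\rho a_k=c_{k+1}$ together with the monotonicity in Lemma 2.2. This gives

$$k^3r_k+\frac{c_{k+1}}2\|p-x^k\|^2\le(k-1)^3r_{k-1}+\frac{c_k}2\|p-x^{k-1}\|^2+\frac{a_kM^2}{2\sigma_k}.$$

The last term is at most $54G^2/\rho$. Summing over $k$ yields

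$$F_v(z^m)-F_v(p)\le r_m\le\frac{10L\|v-p\|^2}{m^2}+\frac{54G^2}{\rho m^2}=\frac{\lambda_0\,\omega(v)^2}{2m^2}.$$

Since $F$ is convex, $F_v$ is $1/\lambda_0$-strongly convex. Thus $\|z^m-p\|\le\lambda_0\omega(v)/m$, which is the second bound. ∎

**Lemma 3.2.** *In Algorithm 2, put $s_n=S(v_n)$, and let $\mathbb E_n$ denote expectation given the first $n-1$ draws. Then*

$$\mathbb E_n\hat s_n=s_n,\qquad\mathbb E_n\|\hat s_n\|^2\le2\|s_n\|^2+\frac{2916G^2}{m^2}.$$

*The expected number of inner iterations at step $n$ is at most $7m$.*

*Proof.* We suppress the argument $v_n$. By (8), $\|S_{2^jm}-S_{2^{j-1}m}\|\le3\cdot2^{-j}\omega/m$. The series for $\mathbb E_n\hat s_n$ therefore converges absolutely and telescopes to $\lim_jS_{2^jm}=s_n$. Moreover,

$$\mathbb E_n\|\hat s_n-s_n\|^2\le\mathbb E_n\|\hat s_n-S_m\|^2\le\sum_{j\ge1}\frac{3^j}2\cdot\frac{9\omega^2}{4^jm^2}=\frac{27\omega^2}{2m^2}.$$

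Since $m^2\ge144L/\rho$, this is at most $\|s_n\|^2+2916G^2/m^2$. The expected number of inner iterations is at most

$$m+\sum_{j\ge1}2\cdot3^{-j}(2^j+2^{j-1})m=7m.\qquad∎$$

**Theorem 3.1.** *Under Assumptions 2.1 and 2.2, Algorithm 2 satisfies*

$$\mathbb EF(x_T)-F^*\le\frac{16\rho\|x_0-x^*\|^2}{T^2}+\frac{237\,TG^2}{\rho m^2}.\tag{9}$$

*For $0<\varepsilon\le\rho D^2$, choose*

$$T=\big\lceil\sqrt{32\kappa}\,\big\rceil,\qquad m=\Big\lceil12\sqrt{L/\rho}+22G\sqrt{T/(\rho\varepsilon)}\,\Big\rceil.$$

*Then $x_T$ is an $\varepsilon$-solution, and the expected number of calls is bounded by (3) with an absolute constant.*

*Proof.* Let $p=P(v_n)=v_n-\lambda_0s_n$. The bound (8) and the inclusion $s_n\in\partial F(p)$ give

$$F(x_n)\le F(p)+\frac{\lambda_0}2\|s_n\|^2+\frac{\lambda_0\,\omega(v_n)^2}{2m^2},$$

$$F(p)\le F(x)+\langle s_n,v_n-x\rangle-\lambda_0\|s_n\|^2\qquad\forall x.$$

Since $m^2\ge144L/\rho$, inequality (6) holds with $\delta=108\lambda_0G^2/m^2$. Lemmas 2.3 and 3.2 now yield

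$$\mathbb E_n\mathcal E_n\le\mathcal E_{n-1}+W_n\Big(108+\frac{2916}8\Big)\frac{\lambda_0G^2}{m^2}\le\mathcal E_{n-1}+\frac{237W_nG^2}{\rho m^2}.$$

Take expectations, sum over $n$ and divide by $W_T$. As $\mathcal E_0=8\rho\|x_0-x^*\|^2$, this proves (9).

With the stated $T$ and $m$, each term in (9) is at most $\varepsilon/2$. The expected number of calls is at most $35Tm$, and $T\le7\sqrt\kappa$. Finally,

$$\sqrt\kappa\,\sqrt{L/\rho}=\sqrt{LD^2/\varepsilon},\qquad\frac{G\kappa^{3/4}}{\sqrt{\rho\varepsilon}}=\frac{GD}\varepsilon\kappa^{1/4}.\qquad∎$$

**Remark 3.3.** If $\rho<\varepsilon/D^2$, we may raise $\rho$, and $L$ if necessary, to $\varepsilon/D^2$. Theorem 3.1 then recovers the convex bound (2), up to an additive constant.

## 4 A lower bound on the convergence rate

Throughout this section, the positive numbers $G,\rho,D,\varepsilon$ satisfy

$$432\,\varepsilon\le\min\{\rho D^2,\ G^2/\rho\}.\tag{10}$$

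The hard instance consists of $B$ chains of coordinates. The links of each chain are assigned alternately to $f$ and $g$, as in Woodworth and Srebro [9], whose random-subspace argument we also follow. The chains are combined by a shifted maximum, as in [26], and capped by a radial term, as in [28].

With convex components alone, a splitting method could advance along all the chains at once. We prevent this with a concave *gate* at the end of each chain. Like the flat steps in [27], it hides later coordinates until its own coordinate has been found. The new feature is that the gates are dominated by convex pieces on $\operatorname{dom}f$. They affect the oracle of $g$ but drop out of $F$, which stays convex.

### 4.1 The hard instance

Set

$$B=\big\lfloor\sqrt{\kappa/108}\big\rfloor,\qquad\ell=\Big\lfloor\frac{GB^{3/2}}{\rho D}\Big\rfloor.$$

By (10), $B\ge\sqrt{\kappa/432}\ge\max\{1,\rho D/G\}$. Hence $\ell\ge1$, and

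$$B\ell\ge\frac{GB^{5/2}}{2\rho D}\ge\frac1{2\cdot432^{5/4}}\cdot\frac{GD}\varepsilon\kappa^{1/4}.\tag{11}$$

Define

$$a=\frac D{3B\sqrt{3B\ell}},\qquad c=\frac{\rho a\ell}2,\qquad\eta=\frac a{4\ell},\qquad\chi(t)=\int_{-\infty}^t\min\Big\{1,\Big(\frac{2r}a-\frac12\Big)_+\Big\}\,dr.$$

The function $\chi$ is convex and $1$-Lipschitz, and its derivative is $2/a$-Lipschitz. It vanishes for $t\le a/4$, and $\chi(t)\ge t-a/2$ for all $t$.

Let $e_{k,i}\in\mathbb R^d$, for $1\le k\le B$ and $0\le i\le2\ell$, be orthonormal. Define the coordinates

$$\xi_{k,i}(x)=\langle e_{k,i},x\rangle\quad(i<2\ell),\qquad\xi_{k,2\ell}(x)=\ell^{-1/2}\langle e_{k,2\ell},x\rangle,$$

and the links $\Delta_{k,i}=\xi_{k,i-1}-\xi_{k,i}-\eta$ for $1\le i\le2\ell$. The $k$th chain and its gate are

$$\phi_k=-\xi_{k,0}+\sum_{i\text{ even}}(\Delta_{k,i})_+,\qquad\gamma_k=-a-\chi(\xi_{k,2\ell}).$$

Put

$$\Theta=c\max_{1\le k\le B}\big(\max\{\phi_k,\gamma_k\}-2(k-1)a\big),\qquad\Psi=c\sum_{k=1}^B\chi(\xi_{k,2\ell}),$$

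$$C=\{x:\ \|x\|\le D,\ \ \Delta_{k,i}(x)\le0\text{ for all }k\text{ and all odd }i\}.$$

The instance has $K=I$, $x_0=0$ and

$$f=\iota_C+\frac\rho2\|\cdot\|^2-\Psi,\qquad g=\max\Big\{\Theta+\Psi,\ G\Big(\|\cdot\|-\frac{4D}3\Big)\Big\},\qquad h=-\frac\rho2\|\cdot\|^2.\tag{12}$$

**Lemma 4.1.** *The instance (12) satisfies Assumption 2.1 with $M=G$ and any $L\ge\rho$. If $\langle e_{B,2\ell},x\rangle\le a/4$, then $F(x)-F^*>2\varepsilon$.*

*Proof.* The gradient of $\Psi$ has Lipschitz constant $2c/(a\ell)=\rho$, so $f$ is convex. Each $c\phi_k+\Psi$ is convex. So is each $c\gamma_k+\Psi$, since the concave term cancels. Thus $\Theta+\Psi$ and $g$ are convex.

The terms of $\phi_k$ involve disjoint sets of coordinates, so $\phi_k$ is $\sqrt{3\ell}$-Lipschitz, as is $\gamma_k$. The Lipschitz constants of $\Theta$ and $\Psi$ are therefore at most, respectively,

$$c\sqrt{3\ell}=\frac{\rho D\ell}{6B^{3/2}}\le\frac G6,\qquad c\sqrt{B/\ell}=\frac{\rho D}{6\sqrt3\,B}\le\frac G6.$$

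Hence $g$ is $G$-Lipschitz. Since $\Theta(0)=\Psi(0)=0$, we also have $|\Theta(x)+\Psi(x)|\le G\|x\|/3$. It follows that

$$g(x)=\Theta(x)+\Psi(x)\ \text{ if }\|x\|\le D,\qquad g(x)=G\Big(\|x\|-\frac{4D}3\Big)\ \text{ if }\|x\|\ge2D.\tag{13}$$

In particular, $F=\iota_C+\Theta$. On $C$ the odd links are nonpositive, so

$$\phi_k\ge-\xi_{k,0}+\sum_{i=1}^{2\ell}\Delta_{k,i}=-\xi_{k,2\ell}-\frac a2\ge\gamma_k.$$

Consequently,

$$F=\iota_C+c\max_k\big(\phi_k-2(k-1)a\big).$$

This function is convex and attains its minimum on the compact set $C$, within distance $D$ of $0$.

Let $x^\circ$ be the point in the span of the $e_{k,i}$ at which every $\xi_{k,i}$ equals $3Ba$. Then $\|x^\circ\|^2=27B^3\ell a^2=D^2$, and every link equals $-\eta$. So $x^\circ\in C$ and $F^*\le-3cBa$.

If $\langle e_{B,2\ell},x\rangle\le a/4$, then $\gamma_B(x)=-a$, and so $F(x)\ge-c(2B-1)a$. Therefore

$$F(x)-F^*>cBa=\frac{\rho D^2}{54B^2}\ge2\varepsilon.\qquad∎$$

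### 4.2 The information in one call

List the vectors $e_{k,i}$ lexicographically as $e_1,\dots,e_Z$, where $Z=B(2\ell+1)$. Let $E_t$ be the span of $e_1,\dots,e_t$. Suppose that the index $t$ corresponds to $(k,i)$.

- We call $t$ a *cut for $f$* if $i$ is odd. We then obtain $f^t$ from $f$ by deleting the link constraints after $(k,i)$ and replacing $\chi(\xi_{k',2\ell})$ by $0$ for $k'\ge k$.
- We call $t$ a *cut for $g$* if $i$ is even and $i<2\ell$. We then obtain $g^t$ from $g$ by deleting the pieces $k'>k$ of $\Theta$, deleting the links of $\phi_k$ after $i$, and replacing $\chi(\xi_{k',2\ell})$ by $0$ for $k'\ge k$ wherever it occurs.

Any three consecutive indices contain a cut for $f$ and a cut for $g$. All cuts are smaller than $Z$.

Both ends of every deleted link have index larger than $t$. The truncated functions are determined by $e_1,\dots,e_t$, and they depend on $x$ only through $\|x\|$ and its projection onto $E_t$. The proof of Lemma 4.1 shows that they are convex, and that $g^t$ satisfies the second identity in (13).

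**Lemma 4.2.** *Let $t$ be a cut for $\varphi\in\{f,g\}$, and suppose that*

$$|\langle e_j,w\rangle|\le\frac\eta{5D}\operatorname{dist}(w,E_t)\qquad\forall j>t.\tag{14}$$

*Then $\varphi=\varphi^t$ in a neighborhood of every point of $E_t+\mathbb Rw$. Moreover, $\operatorname{prox}_{\tau\varphi}(w)=\operatorname{prox}_{\tau\varphi^t}(w)$ for all $\tau>0$.*

*Proof.* Let $x\in E_t+\mathbb Rw$. By (14), $|\langle e_j,x\rangle|\le\eta\|x\|/(5D)$ for $j>t$.

If $\|x\|>2D$, then near $x$ both $f$ and $f^t$ are infinite, and both $g$ and $g^t$ equal the radial term.

If $\|x\|\le2D$, then near $x$ every coordinate of index larger than $t$ has modulus less than $\eta/2\le a/8$. There the deleted links are negative and the deleted $\chi$ terms vanish. When $\varphi=g$, each deleted piece $k'>k$ also satisfies

$$\max\{\phi_{k'},\gamma_{k'}\}-2(k'-1)a<a-2ka=\gamma_k-2(k-1)a,$$

so it does not affect the maximum. This proves the first claim.

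The function $\varphi^t+\frac1{2\tau}\|\cdot-w\|^2$ is invariant under reflection in the subspace $E_t+\mathbb Rw$. Its unique minimizer therefore lies in that subspace. By the first claim, this point is a local minimizer of $\varphi+\frac1{2\tau}\|\cdot-w\|^2$. By convexity, it is the global minimizer. ∎

**Theorem 4.1.** *There is an absolute constant $c_0>0$ with the following property. Let (10) hold, and let $d$ be sufficiently large. Suppose that an algorithm as in Assumption 2.2 returns an $\varepsilon$-solution of every instance (12) in $\mathbb R^d$. Then, on at least one of these instances, its expected number of calls is at least*

$$c_0\,\frac{GD}\varepsilon\Big(\frac{\rho D^2}\varepsilon\Big)^{1/4}.$$

*Proof.* Put $Q=\lfloor Z/3\rfloor\ge B\ell/3$. Suppose that the expected number of calls is at most $Q/4$ on every instance. By (11), it suffices to derive a contradiction.

Draw the orthonormal family $e_1,\dots,e_Z$ uniformly at random, independently of the algorithm's seed. Regard the output as one more query.

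We define a second run of the algorithm, with the same seed, for its first $Q$ queries. At query $r$, with query point $w_r$, let $t_r$ be the smallest cut in $\{3r-2,3r-1,3r\}$. Use a cut for $g$ if the query is to $g$, and a cut for $f$ otherwise. Answer proximal queries using $f^{t_r}$ or $g^{t_r}$. The other calls do not depend on the random family and are answered exactly.

In this run, $w_r$ and $t_r$ depend only on the seed and on $e_1,\dots,e_{3r-3}$. Given the seed and $e_1,\dots,e_{t_r}$, each later $e_j$ is uniform on the unit sphere of $E_{t_r}^\perp$. The conditional second moment of $\langle e_j,w_r\rangle$ is therefore

$$\frac{\operatorname{dist}(w_r,E_{t_r})^2}{d-t_r}.$$

By Markov's inequality and a union bound, (14) fails at some query with probability at most

$$\frac{25D^2QZ}{\eta^2(d-Z)}.$$

For large $d$, this is at most $1/4$.

If (14) never fails, Lemma 4.2 and induction show that the two runs have the same first $Q$ queries. The true run makes $Q$ or more calls with probability at most $1/4$. So, with probability at least $1/2$, its output $x$ satisfies (14) at a cut smaller than $Z$.

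On this event, either $\|x\|>D$ and $F(x)=\infty$, or $|\langle e_Z,x\rangle|\le\eta/5\le a/4$. In both cases $F(x)-F^*>2\varepsilon$, using Lemma 4.1 in the second. The expected error, averaged over the random family, thus exceeds $\varepsilon$. It then exceeds $\varepsilon$ for some fixed family, which is a contradiction. ∎

**Remark 4.1.** Since $D/\eta=\mathcal O(Z^{3/2})$, a dimension $d=\mathcal O(Z^5)$ suffices. By the first claim of Lemma 4.2, the theorem also holds if the algorithm may query values and subdifferentials of $f$ and $g$.

By (4), no method with a bounded number of calls per iteration has a dimension-independent $\mathcal O(1/N)$ bound on both the function value residual and the constraint violation over this class. This covers the algorithms of [1] under every stepsize rule allowed by Assumption 2.2.

**Corollary 4.1.** *Suppose in addition that $F$ is $\mu$-strongly convex, with $\mu$ known. Let $432\mu\le\rho$ and $\varepsilon\le\min\{\mu D^2/4,\ G^2/(864\rho)\}$. Then the optimal expected number of calls is at least a constant multiple of*

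$$\Lambda:=\frac G{\sqrt{\mu\varepsilon}}\Big(\frac\rho\mu\Big)^{1/4},$$

*and at most $\mathcal O\big(\Lambda+\sqrt{L/\mu}\,\log(\mu D^2/\varepsilon)\big)$.*

*Proof.* By (9), Theorem 3.1 holds for a random starting point with $\mathbb E\|x_0-x^*\|^2\le D^2$. Restart it with $D_i^2=2^{-i}D^2$ and $\varepsilon_i=\mu D_i^2/4$, for $i=0,1,\dots$, until $\varepsilon_i\le\varepsilon$. Strong convexity supplies the distance bound for the next stage. Summing (3) over the stages gives the upper bound.

For the lower bound, construct (12) with radius $D'=\sqrt{2\varepsilon/\mu}\le D$ and accuracy $2\varepsilon$. These values satisfy (10). Add $\frac\mu2\|\cdot\|^2$ to $f$. This changes $F$ by at most $\varepsilon$ on its domain, and each call to the new problem can be simulated by one call to the old one. An $\varepsilon$-solution of the new problem is a $2\varepsilon$-solution of the old one, so Theorem 4.1 applies. ∎

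## 5 A deterministic algorithm

In (7), a deterministic $\hat s_n$ must be very close to a true subgradient $s_n$. The point at which that subgradient is taken can be located much less accurately, because its error enters only through $\delta$. We exploit this by taking a few long proximal steps. Each step is located coarsely by a recursive call and then finished by one accurate run of Algorithm 1.

Put $\Gamma=G+LD$. Call an exponent $\theta$ *attainable* if some deterministic algorithm returns an $\varepsilon$-solution within

$$C_\theta\,\frac{\Gamma D}\varepsilon\,\kappa^\theta$$

calls, for every instance satisfying Assumption 2.1 and every $0<\varepsilon\le\rho D^2$. Here $C_\theta$ depends only on $\theta$. Implied constants in this section may also depend on $\theta$.

**Lemma 5.1.** *Let $\theta$ be attainable, $\nu\ge\lambda_0$, $\zeta>0$ and $\|v-x^*\|\le5D$. Then a point within distance $\nu\zeta$ of $\operatorname{prox}_{\nu F}(v)$ can be computed deterministically with $\mathcal O(\Gamma(\rho\nu)^\theta/\zeta)$ calls.*

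*Proof.* Absorbing the quadratic into $f$, we see that $F+\frac1{2\nu}\|\cdot-v\|^2$ is an instance of (1) with the same $G,L,\rho$. By Lemma 2.1, its minimizer lies within $R_0=5D$ of $v$.

From a point within $R_i=2^{-i}R_0$ of this minimizer, solve to accuracy $R_i^2/(8\nu)\le\rho R_i^2$. By strong convexity, the result lies within $R_{i+1}$. This stage costs at most

$$C_\theta\cdot5\Gamma\cdot\frac{8\nu}{R_i}(8\rho\nu)^\theta.$$

Summing over the stages with $R_i>\nu\zeta$ gives the claim. ∎

**Algorithm 3** (deterministic outer iteration).

- **Initialization:** Choose integers $T\ge1$ and $J\ge0$. Set $u_0=x_0$, $\lambda_j=2^j\lambda_0$, $\lambda=\lambda_J$ and
$$\zeta=\frac D{\lambda T^2},\qquad\bar\zeta=\sqrt T\,\zeta,\qquad\zeta_j=\frac{\bar\zeta}{26}\,2^{-(J-j)/8},\qquad m=\Big\lceil\frac{32\Gamma}\zeta\Big\rceil.$$
Perform Steps 1–3 for $n=1,\dots,T$.
- **Step 1:** Compute $v_n$ by (5), and set $v^J=v_n$.
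- **Step 2:** For $j=J,\dots,1$, use Lemma 5.1 to find $q^j$ within $\lambda_j\zeta_j$ of $\operatorname{prox}_{\lambda_jF}(v^j)$, and set $v^{j-1}=(v^j+q^j)/2$.
- **Step 3:** Set $x_n=P_m(v^0)$ and $\hat s_n=S_m(v^0)$. Update $u_n$ by (5).
- **Output:** $x_T$.

**Remark 5.1.** Step 2 is a form of recursive regularization [29]. It is empty when $J=0$.

**Lemma 5.2.** *Suppose that $J=0$, or that Step 2 uses an attainable exponent $\theta\ge1/4$. Then*

$$F(x_T)-F^*\le\frac{18D^2}{\lambda T^2},$$

*and the number of calls is*

$$\mathcal O\Big(\frac\Gamma\zeta\big(T+\sqrt T(\rho\lambda)^\theta\big)\Big).\tag{15}$$

*The second term is absent when $J=0$.*

*Proof.* We prove by induction that

$$\|u_n-x^*\|\le2D,\qquad\|x_n-x^*\|\le2D(1+n/T).\tag{16}$$

These bounds hold for $n=0$. Assume them up to $n-1$, so that $\|v_n-x^*\|\le2D(1+(n-1)/T)\le4D$. We will use

$$\sum_{j=1}^J\zeta_j\le\bar\zeta/2,\qquad\lambda\bar\zeta=D/T^{3/2}\le D/T.$$

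*Analysis of Step 2.* Let $p^j=\operatorname{prox}_{\lambda_jF}(v^j)$ and $s^j=(v^j-p^j)/\lambda_j\in\partial F(p^j)$. By Lemma 2.1,

$$\|v^{j-1}-x^*\|\le\|v^j-x^*\|+\lambda_{j-1}\zeta_j.$$

Thus all the $v^j$ lie within $5D$ of $x^*$, and Lemma 5.1 applies to them.

Since $(v^j+p^j)/2=p^j+\lambda_{j-1}s^j$, we have

$$p^j=\operatorname{prox}_{\lambda_{j-1}F}\big((v^j+p^j)/2\big).$$

The argument on the right lies within $\lambda_{j-1}\zeta_j$ of $v^{j-1}$. Lemma 2.1 therefore gives $\|p^{j-1}-p^j\|\le\lambda_{j-1}\zeta_j$ and $\|s^{j-1}-s^j\|\le\zeta_j$. Put $s_n=s^0=S(v^0)$. Summing over $j$ and using $v_n=p^J+\lambda s^J$, we obtain

$$\|p^0-p^J\|\le\lambda\bar\zeta/2,\qquad\|p^0+\lambda s_n-v_n\|\le\lambda\bar\zeta.\tag{17}$$

*Analysis of Step 3.* By Lemma 2.1, $\|s_n\|\le10\rho D$. Hence $\omega(v^0)\le32\Gamma\le m\zeta$, and (8) gives

$$\|\hat s_n-s_n\|\le\zeta,\qquad\|x_n-p^0\|\le\lambda_0\zeta.$$

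Combine the first bound in (8) with

$$\rho\|x_n-v^0\|^2\ge\rho\|p^0-v^0\|^2-\langle s_n,x_n-p^0\rangle.$$

This yields $F(x_n)\le F(p^0)+\lambda_0\zeta\|s_n\|+\lambda_0\zeta^2/2$. Using $s_n\in\partial F(p^0)$ and (17), we get, for every $x$,

$$F(x_n)\le F(x)+\langle s_n,v_n-x\rangle-\lambda\|s_n\|^2+2\lambda\bar\zeta\|s_n\|+\frac{\lambda\bar\zeta^2}2.$$

Since $2\bar\zeta\|s_n\|\le\frac34\|s_n\|^2+\frac43\bar\zeta^2$, inequality (6) holds with $\delta=2\lambda\bar\zeta^2$.

*Completion of the induction.* We have $\|\hat s_n\|^2\le2\|s_n\|^2+2\zeta^2$, so Lemma 2.3 gives

$$\mathcal E_n\le\mathcal E_{n-1}+2nD\zeta+3W_n\lambda\bar\zeta^2.$$

The same inequality holds at all earlier steps. As $W_T\le T^2$,

$$\mathcal E_n\le\frac{4D^2}\lambda+2D\zeta T^2+3T^3\lambda\bar\zeta^2=\frac{9D^2}\lambda.$$

This gives the first bound in (16). The second follows from

$$\|x_n-x^*\|\le\|p^J-x^*\|+\lambda\bar\zeta/2+\lambda_0\zeta\le\|v_n-x^*\|+2D/T.$$

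At $n=T$, the bound on $\mathcal E_n$ gives the stated accuracy.

*Number of calls.* Since $\Gamma/\zeta\ge\rho\lambda\ge1/2$, Step 3 costs $\mathcal O(\Gamma/\zeta)$ calls. Step 2 costs at most a constant multiple of

$$\sum_{j=1}^J\frac{\Gamma(\rho\lambda_j)^\theta}{\zeta_j}=\frac{26\,\Gamma(\rho\lambda)^\theta}{\bar\zeta}\sum_{j=1}^J2^{-(J-j)(\theta-1/8)}=\mathcal O\Big(\frac{\Gamma(\rho\lambda)^\theta}{\sqrt T\,\zeta}\Big).$$

Multiplying by $T$ proves (15). ∎

**Theorem 5.1.** *Every exponent $\theta>1/4$ is attainable. In particular, for fixed $G,L,\rho,D$ and any $r>5/4$, a deterministic algorithm finds an $\varepsilon$-solution with $\mathcal O(\varepsilon^{-r})$ calls.*

*Proof.* First take $J=0$ and $T=\lceil6\sqrt\kappa\,\rceil$. Since $\kappa\ge1$,

$$18D^2/\varepsilon\le\lambda T^2\le36D^2/\varepsilon.\tag{18}$$

Lemma 5.2 gives an $\varepsilon$-solution, and $1/\zeta\le36D/\varepsilon$. By (15), the exponent $1/2$ is attainable.

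Now let $\theta\in(1/4,1/2]$ be attainable, and put

$$\theta'=\frac{2\theta}{1+4\theta}\in(1/4,1/3],\qquad T=\lceil\kappa^{\theta'}\rceil.$$

Then $T\le2\sqrt\kappa$, so $\lambda_0T^2\le2D^2/\varepsilon$. We may therefore choose $J$ so that (18) holds. This again gives an $\varepsilon$-solution, and $\rho\lambda\le36\kappa/T^2$. Since $\theta=\theta'(\frac12+2\theta)$,

$$\sqrt T(\rho\lambda)^\theta\le6\,\kappa^\theta T^{1/2-2\theta}\le6\,\kappa^{\theta'}.$$

By (15), $\theta'$ is attainable.

Starting from $\theta_0=1/2$, this recursion produces $\theta_k=1/(4-2^{1-k})$, which decreases to $1/4$. As $\kappa\ge1$, every exponent larger than an attainable one is attainable. ∎

## 6 Conclusion

The $\mathcal O(1/N)$ rate of primal-dual splitting does not follow from convexity of the objective alone. For a convex objective with Lipschitz $g$ and weakly convex $h$, the optimal expected number of calls is

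$$\Theta\big(G\rho^{1/4}D^{3/2}\varepsilon^{-5/4}\big)\qquad\text{as }\varepsilon\to0.$$

The optimal exponent is also $5/4$ for deterministic algorithms. These are worst-case results in unrestricted dimension, and we have not tested the algorithms numerically.

Three questions remain open.

- **The deterministic endpoint.** Theorem 5.1 does not decide whether $\theta=1/4$ itself is attainable.
- **Adaptivity.** Our algorithms use $\|K\|$, $M$, $L$, $\rho$ and $D$. Local estimates like those of [1, 2] may be able to replace some of these inputs.
- **Constraints in $g$.** The lower bound carries over to any larger problem class. The upper bounds use Lipschitz continuity of $g$, and an extension to indicator functions would need control of the multipliers of the proximal subproblems.
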